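# Dictionary Update with an Arbitrary Sparsity Pattern: A Matching Count Decides Generic Uniqueness up to a Factor of Two in Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dictionary update, one seeks an $m\times l$ dictionary and a coefficient matrix with a prescribed sparsity pattern whose product equals $n$ given samples. We study uniqueness for every pattern and any number of atoms, assuming noiseless data, $m\ge2$, and generic values of the dictionary and the nonzero coefficients. Bipartite matchings in the pattern define a Hall-type condition and a number $\sigma$. If the condition fails or $m<\sigma$, there are infinitely many inequivalent solutions. If it holds and $m\ge2\sigma$, the solution is globally unique up to scaling. The factor two cannot be reduced, and the required dimension can be approximated within this factor in deterministic polynomial time. When the Hall-type condition is strict, $m\ge2\sigma$ also makes the sparsest factorisation with $l$ atoms unique, without knowledge of the pattern. Finally, a linear-algebraic refinement $\rho$ of $\sigma$ gives the required dimension up to a factor $1+o(1)$ whenever $\rho/\ln n\to\infty$.

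## I. Introduction

Dictionary learning writes a matrix of training samples as $Y=DX$, where the columns of $D\in\mathbb R^{m\times l}$ are called atoms and $X\in\mathbb R^{l\times n}$ is sparse. In applications the dictionary is usually overcomplete, that is, $l>m$. Algorithms such as MOD [2], K-SVD [3] and SimCO [4] alternate between sparse coding and dictionary update. In the last two, the update refits both factors while the locations of the nonzero coefficients stay fixed. A basic question is therefore which sparsity patterns determine the dictionary.

Yu, Dai, Cvetković and Zhu [1] studied this question for square dictionaries, where the problem becomes linear in $D^{-1}$. They found three necessary conditions on the pattern and asked for sufficient bounds. Their linearisation does not extend to overcomplete dictionaries, which their BLOTLESS algorithm handles block by block.

Other uniqueness results either need many samples or restrict the model. The guarantees in [5]–[7] cover overcomplete dictionaries under spark-type conditions, but their sample bounds involve $\binom lk$ for $k$-sparse samples. The polynomial bounds in [8], [9] concern dictionaries of full column rank. Sun and Huang [10] identify overcomplete dictionaries by an $\ell_1$ and volume criterion, under a scattering condition on the coefficients. For random patterns, the replica method predicts that counting parameters gives the threshold [11].

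Closest to our question is the work of Sitharam, Tarifi and Wang [12], who proposed a parameter count as a criterion for local uniqueness with a given pattern. Section V shows that plain parameter counts are not sufficient in general.

This paper treats arbitrary patterns and any number of atoms. Throughout, the data are noiseless, $m\ge2$, and the generating pair $(D,X)$ is generic. The contributions are as follows.

- We define a Hall-type condition (H) and a count $\sigma$ from matchings between atoms and samples. Unique recovery requires (H) and $m\ge\sigma$. Conversely, (H) and $m\ge2\sigma$ imply global uniqueness (Theorem 1). Both constants are optimal.
- If (H) is strict, then $m\ge2\sigma$ gives uniqueness among all factorisations with $l$ atoms and no more nonzero coefficients (Theorem 2).
- The third necessary condition of [1] asks that each atom appear without any other given atom in at least one sample. If samples use at most $k$ atoms, replacing "one" by "$4k$" makes this condition sufficient in every dimension $m\ge4k$, however large $l$ is (Corollary 1).
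- Under (H), the required dimension can be approximated within a factor of two in deterministic polynomial time (Corollary 2). It equals $(1+o(1))\rho$, for a subspace density $\rho$, whenever $\rho/\ln n\to\infty$ (Theorem 3).

These are identifiability results. We do not give an efficient recovery algorithm or bounds under noise.

Several tools come from earlier work. For square dictionaries, (H) is the generic form of a classical rank condition in factor analysis [13]. The passage from Jacobian rank to local uniqueness follows [14]. Proposition 3 is an analogue of the stress criterion for global rigidity [15], [16]. Lemma 2 adapts an observation of Flanders [17], and the use of derivations goes back to algebraic matroids [18]. The main new step is Lemma 3, which turns an algebraic obstruction into a set of samples that violates a count.

Section II gives the background. Section III proves the main theorem, and Section IV treats unknown patterns. Section V examines the accuracy of the count, and Section VI concludes.

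### A. Notation

Write $[n]=\{1,\dots,n\}$. A pattern is a set $\Omega\subset[l]\times[n]$. The set of samples using atom $i$ is $\Omega_i$, assumed nonempty, and $N(T)=\bigcup_{i\in T}\Omega_i$. The vectors supported in $J\subset[n]$ form the space $\mathbb R^J$.

The columns of $D$ are $d_i$, the rows of $X$ are $x_i$, and $\mathcal R$ is the row space of $X$. The standard bases of $\mathbb R^m$ and $\mathbb R^n$ are $(u_\alpha)$ and $(e_j)$. We identify $u\otimes z$ with the matrix $(u_\alpha^Tu\,z_j)_{\alpha,j}$, the outer product of $u$ and $z$. Tensor products of subspaces are spans of such matrices.

## II. Dictionary Update: The Background

Let $Y=DX$, where $X$ has support $\Omega$. The dictionary update problem is to find $D'\in\mathbb R^{m\times l}$ and $X'\in\mathbb R^{l\times n}$ with

$$D'X'=Y,\qquad \operatorname{supp}X'\subset\Omega. \tag{1}$$

**Definition 1 (Unique Recovery).** Two solutions are *equivalent* if they have the form $(D',X')$ and $(D'S,S^{-1}X')$ with $S$ diagonal and invertible. Recovery is *unique* if all solutions of (1) are equivalent.

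**Definition 2 (Generic Pair).** The pair $(D,X)$ is *generic* if the entries of $D$ and the entries of $X$ on $\Omega$ are algebraically independent over $\mathbb Q$.

Genericity holds with probability one whenever these entries have a joint density. It is assumed from now on. Competing solutions need not be generic.

A *derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ with $\partial(ab)=a\,\partial b+b\,\partial a$. It vanishes on $\mathbb Q$. Any assignment of real values to an algebraically independent set extends to a derivation [19, Ch. VIII, §5]. We apply derivations entrywise, so they preserve each $\mathbb R^J$. By genericity, $\partial D$ can be prescribed arbitrarily, together with any $\partial X$ supported in $\Omega$.

View $\Omega$ as a bipartite graph between atoms and samples. Our Hall-type condition is

$$|N(T)\setminus\Omega_i|\ge|T|\quad\text{for all } i\in[l] \text{ and all nonempty } T\subset[l]\setminus\{i\}. \tag{H}$$

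By Hall's theorem, this says that the other atoms can be matched to distinct samples not using atom $i$. We call (H) *strict* if all its inequalities are strict.

For $J\subset[n]$, let $\delta(J)$ be the number of atoms left unmatched by a maximum matching into $[n]\setminus J$. The defect form of Hall's theorem gives

$$\delta(J)=\max_{T\subset[l]}\big(|T|-|N(T)\setminus J|\big). \tag{2}$$

Put $r(J)=|J|-\delta(J)$.

**Lemma 1.** *The rank of any submatrix of $X$ is the size of a maximum matching in its pattern. Under (H), $X$ has rank $l$ and*

$$\dim(\mathcal R+\mathbb R^J)=l+r(J),\qquad \mathcal R\cap\mathbb R^{\Omega_i}=\mathbb Rx_i,\qquad r(\Omega_i)=|\Omega_i|-1 .$$

*Proof.* A minor is a signed sum of distinct monomials, one for each perfect matching in its pattern. Genericity gives the first claim.

Under (H), $\delta(\Omega_i)=1$. Matching the remaining atom $i$ inside $\Omega_i$ shows that $X$ has rank $l$. The map $c\mapsto c^TX$ then identifies the left kernel of $X_{:,[n]\setminus J}$ with $\mathcal R\cap\mathbb R^J$. This intersection therefore has dimension $\delta(J)$, and the three formulas follow. ∎

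If $m\ge l$, then $Y$ has row space $\mathcal R$, and Lemma 1 shows that (H) implies unique recovery. If $m<l$, the data reveal only an $m$-dimensional subspace of $\mathcal R$.

## III. Exact Dictionary Recovery

### 1) The Matching Count

**Definition 3.** For a pattern satisfying (H), define

$$s(J)=\sum_{i=1}^l\big(r(\Omega_i)+r(J)-r(\Omega_i\cup J)\big),\qquad \sigma=\max_{J:\ r(J)\ge1}\frac{s(J)}{r(J)},$$

with $\sigma=0$ if no such $J$ exists.

By Lemma 1, the $i$-th term of $s(J)$ is the dimension of the intersection of the images of $\mathbb R^{\Omega_i}$ and $\mathbb R^J$ in $\mathbb R^n/\mathcal R$. In particular, it is nonnegative.

**Theorem 1.** *Let $m\ge2$, let $\Omega$ be any pattern, and let $(D,X)$ be generic.*

1. *If (H) fails, or if (H) holds and $m<\sigma$, then (1) has infinitely many inequivalent solutions.*
2. *If (H) holds and*
$$2s(J)<m\,(r(J)+1)\quad\text{for all } J \text{ with } r(J)\ge1, \tag{3}$$
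*then recovery is unique. In particular, (H) and $m\ge2\sigma$ imply unique recovery.*

*Remark 1.* Part 1 contains the three conditions of [1]. The choice $J=[n]$ gives $|\Omega|-l\le m(n-l)$, which is their first condition when $l=m$. Their second and third conditions follow from (H) with $|T|=l-1$ and $|T|=1$.

The proof occupies the next two subsections. Define

$$\mathcal T_J=\mathbb R^m\otimes(\mathcal R+\mathbb R^J)+\sum_i d_i\otimes\mathbb R^{\Omega_i},\qquad p=(m-1)l+|\Omega| .$$

The space $\mathcal T=\mathcal T_\emptyset$ is the image of the Jacobian $(A,B)\mapsto AX+DB$, where $B$ is supported in $\Omega$. The number $p$ counts the unknowns up to scaling.

Assume (H). Modulo $\mathbb R^m\otimes(\mathcal R+\mathbb R^J)$, the space $d_i\otimes\mathbb R^{\Omega_i}$ has dimension $r(\Omega_i\cup J)-r(J)$. Adding dimensions gives

$$\dim\mathcal T_J\le p+m\,r(J)-s(J). \tag{4}$$

Equality holds exactly when these $l$ quotient spaces are independent. In particular, $\dim\mathcal T\le p$.

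### 2) Necessary Conditions for Unique Recovery

**Proposition 1.** *If (H) fails, or if (H) holds and $\dim\mathcal T<p$, then (1) has infinitely many inequivalent solutions.*

*Proof.* Suppose (H) fails for $i$ and $T$. Then some nonzero $c$ supported in $T$ has $c^TX\in\mathbb R^{\Omega_i}$. For $\tau\in\mathbb R$, replace $x_i$ by $x_i+\tau c^TX$ and each $d_a$ by $d_a-\tau c_ad_i$. This preserves both constraints in (1). Since $m\ge2$, no two atoms are parallel, so different values of $\tau$ give inequivalent solutions.

In the second case, note that the minors of the Jacobian are integer polynomials in $(D,X)$. Its rank is therefore maximal at a generic pair, and constant nearby. By the constant rank theorem, the nearby solutions form a manifold of dimension $ml+|\Omega|-\dim\mathcal T>l$. Each equivalence class has dimension at most $l$. ∎

If $m<\sigma$, then (4) gives $\dim\mathcal T\le\dim\mathcal T_J<p$ for some $J$. This proves part 1 of Theorem 1.

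### 3) Sufficient Conditions for Unique Recovery

Assume (H) throughout this subsection. Define

$$\mathcal Z_J=\{z\in\mathbb R^n:\ \mathbb R^m\otimes z\subset\mathcal T_J\}.$$

This subspace grows with $J$ and contains $\mathcal R+\mathbb R^J$. Call $J$ *regular* if $\mathcal Z_J=\mathcal R+\mathbb R^J$. The set $[n]$ is regular. We show that (3) makes the empty set regular, and that this implies uniqueness.

**Lemma 2.** *If $J$ is regular, then equality holds in (4).*

*Proof.* Put $\mathcal V=\mathbb R^m\otimes(\mathcal R+\mathbb R^J)$. Suppose $\sum_a d_a\otimes b_a\in\mathcal V$ with $b_a\in\mathbb R^{\Omega_a}$. We must show that every $b_i$ lies in $\mathcal R+\mathbb R^J$.

Fix $i$ and $\alpha$. Take a derivation with $\partial X=0$, $\partial d_i=u_\alpha$, and $\partial d_a=0$ for $a\ne i$. The space $\mathcal V$ is spanned by matrices annihilated by $\partial$, so $\partial\mathcal V\subset\mathcal V$. Hence

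$$u_\alpha\otimes b_i+\sum_a d_a\otimes\partial b_a\in\mathcal V .$$

Since $\partial b_a\in\mathbb R^{\Omega_a}$, we get $u_\alpha\otimes b_i\in\mathcal T_J$. This holds for all $\alpha$, so $b_i\in\mathcal Z_J=\mathcal R+\mathbb R^J$. ∎

**Lemma 3.** *If $J$ is not regular, then some $j\notin J$ satisfies*

$$\dim\mathcal T_{J\cup\{j\}}-\dim\mathcal T_J\le\frac m2\big(\dim\mathcal Z_{J\cup\{j\}}-\dim\mathcal Z_J\big). \tag{5}$$

*Proof.* For $j\notin J$, let $M_j=\{u\in\mathbb R^m:u\otimes e_j\in\mathcal T_J\}$. The left side of (5) equals $m-\dim M_j$. Also, $d_a\in M_j$ whenever $j\in\Omega_a$.

Suppose (5) fails for every $j\notin J$. We show that $J$ is regular. The left side of (5) is now positive, so $e_j\notin\mathcal Z_J$, whereas $e_j\in\mathcal Z_{J\cup\{j\}}$. The left side is at most $m$, so the dimension difference on the right is exactly one. Thus

$$\mathcal Z_{J\cup\{j\}}=\mathcal Z_J\oplus\mathbb Re_j,\qquad \dim M_j<m/2\qquad(j\notin J). \tag{6}$$

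Let $z\in\mathcal Z_J$. For each $\alpha\in[m]$, fix a representation

$$u_\alpha\otimes z=\sum_a v_a^\alpha\otimes x_a+\sum_a d_a\otimes b_a^\alpha+C^\alpha, \tag{7}$$

with $v_a^\alpha\in\mathbb R^m$, $b_a^\alpha\in\mathbb R^{\Omega_a}$ and $C^\alpha\in\mathbb R^m\otimes\mathbb R^J$.

Fix an atom $a$ and a sample $j\in\Omega_a\setminus J$. Take a derivation with $\partial X_{aj}=1$ that annihilates all other entries of $X$ and $D$. Applying it to (7) gives

$$u_\alpha\otimes\partial z-v_a^\alpha\otimes e_j\in\mathcal T_J\quad\text{for all }\alpha .$$

Hence $\partial z\in\mathcal Z_{J\cup\{j\}}$. By (6), there is a scalar $c_{aj}$ with $\partial z-c_{aj}e_j\in\mathcal Z_J$. Substituting, we obtain

$$v_a^\alpha-c_{aj}u_\alpha\in M_j\quad\text{for all }\alpha . \tag{8}$$

If $j,j'\in\Omega_a\setminus J$, then (8) gives $(c_{aj}-c_{aj'})u_\alpha\in M_j+M_{j'}$ for all $\alpha$. By (6), $M_j+M_{j'}\ne\mathbb R^m$, so $c_{aj}=c_{aj'}$. Call this common value $c_a$, and put $c_a=0$ if $\Omega_a\subset J$.

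Finally, read column $j\notin J$ of (7) modulo $M_j$. The last two terms vanish, and (8) yields

$$\Big(z_j-\sum_a c_aX_{aj}\Big)u_\alpha\in M_j\quad\text{for all }\alpha .$$

Since $M_j\ne\mathbb R^m$, the scalar in brackets is zero. Thus $z-\sum_ac_ax_a\in\mathbb R^J$, and $J$ is regular. ∎

**Proposition 2.** *If (3) holds, then $\mathcal Z_\emptyset=\mathcal R$.*

*Proof.* Suppose instead that $\dim\mathcal Z_\emptyset\ge l+1$. Starting from the empty set, add samples by Lemma 3 until a regular set $J$ is reached. Then $\dim\mathcal Z_J=l+r(J)$, so $r(J)\ge1$. Summing (5) over the steps gives

$$\dim\mathcal T_J\le\dim\mathcal T+\frac m2\,(r(J)-1).$$

By Lemma 2, the left side is $p+m\,r(J)-s(J)$. Since $\dim\mathcal T\le p$, we get $2s(J)\ge m(r(J)+1)$, contradicting (3). ∎

**Proposition 3.** *Suppose $\mathcal Z_\emptyset=\mathcal R$. Let $Y=D'X'$, where $D'\in\mathbb R^{m\times l}$ and $X'$ has at most $|\Omega|$ nonzero entries, in any positions. Then $X'=GX$ and $D'=DG^{-1}$ for an invertible $G$.*

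*Proof.* Let $\Omega'$, $\mathcal R'$ and $l'$ be the support, row space and rank of $X'$. Put

$$\mathcal T'=\mathbb R^m\otimes\mathcal R'+\sum_i d_i'\otimes\mathbb R^{\Omega_i'} .$$

Every element of $\mathcal T$ equals $\partial Y$ for some derivation. Since $\partial Y=(\partial D')X'+D'\,\partial X'$, we have $\mathcal T\subset\mathcal T'$.

At least $l'$ rows of $X'$ are nonzero, and each such row lies in $\mathcal R'\cap\mathbb R^{\Omega'_i}$. Together with Lemma 2, this gives

$$(m-1)l+|\Omega|=\dim\mathcal T\le\dim\mathcal T'\le(m-1)l'+|\Omega'| .$$

As $m\ge2$ and $|\Omega'|\le|\Omega|$, it follows that $l'=l$ and $\mathcal T'=\mathcal T$. Therefore $\mathcal R'\subset\mathcal Z_\emptyset=\mathcal R$, and $X'=GX$ with $G$ invertible. Because $X$ has full row rank, $D'GX=DX$ implies $D'G=D$. ∎

For a solution of (1), row $i$ of $X'=GX$ lies in $\mathcal R\cap\mathbb R^{\Omega_i}=\mathbb Rx_i$. Hence $G$ is diagonal. Propositions 2 and 3 thus complete the proof of Theorem 1.

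### 4) Discussions on the Number of Samples and the Dimension

The first corollary gives a test that involves only pairs of atoms. It resembles the theorem that sufficiently connected graphs are rigid in the plane [20].

**Corollary 1 (Pairwise Separation).** *Let $l\ge2$. Suppose every sample uses at most $k$ atoms, and $|\Omega_a\setminus\Omega_i|\ge t>2k$ for all $a\ne i$. Then (H) is strict and*

$$\sigma\le\frac{kt}{t-2k}.$$

*In particular, if $t\ge4k$, recovery of a generic pair is unique for every $m\ge4k$.*

*Proof.* Counting edges gives $|N(T)\setminus\Omega_i|\ge t|T|/k$ for $i\notin T$, so (H) is strict. Similarly $|N(T)|\ge t|T|/k$ for every $T$, and hence

$$|N(T)\setminus J|\ge\tfrac kt\,|N(T)\setminus J|\ge|T|-\tfrac kt|J| .$$

By (2), $r(J)\ge(t-k)|J|/t$.

Fix $J$ and a maximum matching into $[n]\setminus J$. Start with $B=\emptyset$ and $K=J$. While some atom outside $B$ has more than $t-k$ samples in $K$, add that atom to $B$ and add its matched sample, if any, to $K$. At the end, $(t-k)|B|\le k|K|$ and $|K|\le|J|+|B|$. Therefore

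$$|K|\le\frac{t-k}{t-2k}\,|J| .$$

Now fix $i$. Each atom outside $B\cup\{i\}$ has at least $k$ samples outside $K\cup\Omega_i$. By Hall's theorem, all these atoms can be matched to such samples. Each matched atom of $B$ can keep its original partner, unless that partner lies in $\Omega_i$. Thus

$$\delta(J\cup\Omega_i)\le\delta(J)+1+|\Omega_i\cap(K\setminus J)| .$$

The $i$-th term of $s(J)$ equals $|\Omega_i\cap J|+\delta(J\cup\Omega_i)-\delta(J)-1$, so it is at most $|\Omega_i\cap K|$. Summing gives $s(J)\le k|K|$, and the bound on $\sigma$ follows. ∎

*Remark 2.* Suppose each sample uses exactly $k$ atoms, each atom is used $4k+1$ times, and any two atoms share at most one sample. Every such pattern satisfies Corollary 1 with $t=4k$ and has only $n=(4+1/k)\,l$ samples. By Lemma 1, no pattern with $n<l$ satisfies (H).

The definition of $\sigma$ involves exponentially many sets. Nevertheless, the required dimension can be approximated efficiently.

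**Corollary 2.** *A deterministic polynomial-time algorithm tests (H) and, when it holds, computes an integer $m_0$ with the following property. For generic pairs with $m\ge2$, recovery is not unique if $m<m_0$ and is unique if $m\ge2m_0$.*

*Proof.* Testing (H) takes $l$ matching computations.

We use a theorem of Arvind, Chatterjee and Mukhopadhyay [21], in the framework of [22]. Consider a matrix of linear forms with rational coefficients in two groups of variables. Substitute matrices $U\otimes I_b$ for the variables of the first group and $I_a\otimes V$ for those of the second, where each $U$ is $a\times a$ and each $V$ is $b\times b$. The maximum of $\operatorname{rank}/(ab)$, over all sizes and substitutions, can be computed in deterministic polynomial time.

Apply this to the Jacobian, with the entries of $X$ and of $D$ as the two groups. Call the result $\kappa_m$. Taking $a=b=1$ shows that $\kappa_m\ge\dim\mathcal T$.

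For given sizes, the rank is maximised by a generic substitution. The image is then

$$\mathbb R^{mb}\otimes\widehat{\mathcal R}+\sum_i\widehat D_i\otimes(\mathbb R^{\Omega_i}\otimes\mathbb R^a).$$

Here $\widehat D_i\subset\mathbb R^{mb}$ has dimension at most $b$. The space $\widehat{\mathcal R}$ is the row space of a generic matrix whose pattern replaces each entry of $\Omega$ by a full $a\times a$ block. By König's theorem, this replacement multiplies all matching numbers by $a$. The count leading to (4) therefore gives $\kappa_m\le p+m\,r(J)-s(J)$ for every $J$.

Let $m_0$ be the least positive $m$ with $\kappa_m=p$. It is at most $l$, since independent atoms give equality in (4). The last inequality shows that $m_0\ge\sigma$. For $m<m_0$ we have $\dim\mathcal T\le\kappa_m<p$. Now apply Theorem 1 and Proposition 1. ∎

## IV. Dictionary Recovery with an Unknown Pattern

Proposition 3 does not use the positions of the nonzero entries of $X'$. Without the pattern, it only remains to rule out other sparse bases of $\mathcal R$.

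**Theorem 2.** *Let $m\ge2$ and let $(D,X)$ be generic. Suppose (H) is strict and (3) holds, as it does when $m\ge2\sigma$. Then every factorisation $Y=D'X'$ with $l$ atoms and at most $|\Omega|$ nonzero coefficients agrees with $(D,X)$ up to scaling and permutation of the atoms.*

*Proof.* By Propositions 2 and 3, $X'=GX$ and $D'=DG^{-1}$ with $G$ invertible.

Let $c\in\mathbb R^l$ have $c_i\ne0$ and at least one other nonzero entry, and put $J=\operatorname{supp}(c^TX)$. We claim that $|J|>|\Omega_i|$. Row $i$ belongs to a minimal dependent set $C$ of rows of $X_{:,[n]\setminus J}$.

- If $C=\{i\}$, then $\Omega_i\subset J$, and equality is excluded by Lemma 1.
- If $|C|\ge2$, then Lemma 1 and Hall's theorem give $|N(C)\setminus J|\le|C|-1$. Strictness of (H) for $T=C\setminus\{i\}$ gives $|N(C)|\ge|\Omega_i|+|C|$. Hence $|J|\ge|\Omega_i|+1$.

Choose a permutation $\pi$ with $G_{\pi(i),i}\ne0$ for all $i$. Row $\pi(i)$ of $X'$ then has at least $|\Omega_i|$ nonzero entries. Equality holds only if row $\pi(i)$ of $G$ has a single nonzero entry. Since $X'$ has at most $|\Omega|$ nonzero entries, equality holds for every $i$. ∎

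Theorem 2 applies to every pattern in Corollary 1 once $m\ge2kt/(t-2k)$. If every sample uses exactly $k$ atoms, it gives uniqueness among all factorisations with $l$ atoms and $k$-sparse columns.

## V. Accuracy of the Count

### A. Both Constants Are Optimal

**Proposition 4.** *For every integer $t\ge2$, there is a pattern with $\sigma=t$ for which generic recovery is unique at $m=t$. There is also a pattern satisfying (H) with $\sigma\le t+2$ for which it is not unique at $m=2t$. In both cases, $l$ can be arbitrarily large.*

*Proof.* Take a set $A$ of $t$ samples. Take $t$ atoms, each used in all of $A$ and in one private sample. Then (H) holds, $r(J)=\min(|J|,t)$, and $s(J)=t\,r(J)$. So $\sigma=t$. At $m=t$ the dictionary is square, and recovery is unique.

For the second pattern, take two disjoint copies of the first, with shared sets $A$ and $A'$. Add an atom $0$ with $\Omega_0=A\cup A'$. Condition (H) still holds. Let $a$ and $a'$ be the numbers of samples of $J$ in the two copies, each truncated at $t$. Formula (2) gives $r(J)=\min(a+a',2t-1)$. Substituting in Definition 3,

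$$s(J)=\begin{cases}(t+1)\,r(J),&\max(a,a')<t,\\ (t+1)\,r(J)+t,&\max(a,a')=t.\end{cases}$$

In the second case $r(J)\ge t$, so $\sigma\le t+2$.

Let $z$ equal $x_0$ on $A$ and zero elsewhere. It is supported in $\Omega_i$ for an atom $i$ of the first copy and is not a multiple of $x_i$. Hence $z\notin\mathcal R$. Modulo $\mathcal R$, it equals $z-x_0\in\mathbb R^{A'}$, so its class lies in the images of all $2t+1$ spaces $\mathbb R^{\Omega_i}$. At $m=2t$, the matrices $d_i\otimes z$ are linearly dependent. Thus $\dim\mathcal T<p$, and Proposition 1 applies.

Finally, $r$ and $s$ are additive over disjoint copies of a pattern, and (1) splits into separate problems. Taking many copies makes $l$ arbitrarily large. ∎

### B. Plain Parameter Counts Are Not Enough

For a set $J$ of samples, let $T_J$ be the set of atoms used only in $J$. Comparing unknowns with equations gives the plain count

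$$(m-1)|T_J|+\sum_i|\Omega_i\cap J|\le m|J| . \tag{9}$$

Even together with (H), this count can underestimate the required dimension by an unbounded factor.

**Proposition 5.** *There are arbitrarily large patterns, with at most three atoms per sample, that satisfy (H) and satisfy (9) for all $J$ and all $m\ge5$, but have $\sigma\ge\sqrt n/2$.*

*Proof.* Fix $h\ge1$. Take one sample $(v,w)$ for each pair of binary words of equal length at most $h$. There are two kinds of atoms.

- For each pair $(v,w)$ of length less than $h$ and each bit $c$, a *small* atom is used in $(v,w)$, $(vc,w0)$ and $(vc,w1)$. It owns the last two samples.
- For each word $v$ of length $h$, a *large* atom is used in all samples $(v,w)$ and in two new private samples. It owns the private samples.

Each sample uses at most three atoms and has at most one owner. Hence $|T_J|\le|J|/2$, which gives (9) for $m\ge5$. Also $n\le4^{h+1}$.

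To check (H), first delete the samples of a small atom. Every other atom keeps a sample that it owns. Next delete the samples of the large atom $v$. Let $T$ consist of the small atoms $(v',w,c)$ for which $v'c$ is a prefix of $v$. Match each of these to $(v',w)$, and match every other remaining atom to a sample that it owns.

In the last case $|N(T)\setminus\Omega_v|=|T|$, and this set contains the sample $o$ indexed by the empty words. So $\delta(\Omega_v\cup\{o\})=2$, that is, $r(\Omega_v\cup\{o\})=r(\Omega_v)$. Since $r(\{o\})=1$, each of the $2^h$ large atoms contributes one to $s(\{o\})$. Therefore $\sigma\ge2^h\ge\sqrt n/2$. ∎

*Remark 3.* The criterion stated in [12, Theorem 1] requires $(m-k)n=(m-1)l$, together with the corresponding inequality for the samples supported in each set of atoms. It does not imply (H). For $m=4$ and $k=3$, add to such a pattern one new atom, used in three new samples that all contain the same old atom. The counts are preserved, but Proposition 1 gives a continuum of solutions. That criterion therefore needs an additional hypothesis.

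### C. An Asymptotically Exact Threshold

The obstruction in Proposition 4 is a line in $\mathbb R^n/\mathcal R$ that does not come from a set of samples. Allowing all subspaces removes the factor two.

Assume (H). Let $W$ be the quotient of $\mathbb C^n$ by the complex row space of $X$, and let $W_i$ be the image of $\mathbb C^{\Omega_i}$. Define

$$\rho=\max_{0\ne F\subset W}\frac{\sum_i\dim(W_i\cap F)}{\dim F}, \tag{10}$$

with $\rho=0$ if $W=0$. We call the ratio in (10) the *density* of $F$. Any two generic coefficient matrices are related by a field automorphism of $\mathbb C$, so $\rho$ depends only on $\Omega$. Restricting $F$ to images of the spaces $\mathbb C^J$ gives $\sigma$, so $\sigma\le\rho$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, let $\Omega$ satisfy (H), and let $(D,X)$ be generic. If $m<\rho$, recovery is not unique. If, for some $\epsilon\in(0,1]$,*

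$$m\ge(1+\epsilon)\rho+C\epsilon^{-4}\ln(2n/\epsilon),$$

*then recovery is unique. If in addition (H) is strict, the conclusion of Theorem 2 holds.*

*Proof.* See Appendix A. ∎

## VI. Conclusion

For noiseless data and generic values, matchings in the sparsity pattern determine the dimension needed for a unique dictionary update up to a factor of two, and this factor is optimal for the count $\sigma$. The result holds for every pattern and any number of atoms. Under the strict Hall-type condition, it also holds when the pattern is unknown. The density $\rho$ gives the threshold to first order once it is large compared with $\ln n$. We have not obtained an exact combinatorial criterion in the range $\sigma\le m<2\sigma$, and stability under noise remains to be studied.

## Appendix

### A. Proof of Theorem 3

Two published results are needed.

**Balanced metrics** [23], [24]. Let $W_1,\dots,W_l$ be subspaces of a nonzero finite-dimensional complex space $W$ of density $\rho_W$. Suppose every proper nonzero subspace has smaller density. Then, for some Hermitian inner product, the orthogonal projections $P_i$ onto $W_i$ satisfy $\sum_iP_i=\rho_WI$.

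**Gaussian singular values** [25, Theorem II.13]. Let $G$ be an $m\times\mu$ matrix of independent standard real Gaussians, with $m\ge\mu$. Let $\xi$ be the largest distance from a singular value of $G$ to the interval $[\sqrt m-\sqrt\mu,\sqrt m+\sqrt\mu]$. Then $\Pr(\xi>x)\le2e^{-x^2/2}$ for $x\geq 0$. Integrating gives $\mathbb E\,e^{\xi^2/4}\le3$.

The next lemma uses a moment comparison in the manner of [26], [27], with the non-backtracking polynomials of [28].

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $W_1,\dots,W_l$ be subspaces of a complex space $W$ of dimension at most $n$, and suppose all densities are at most $\rho$. Let $\epsilon\in(0,1]$, and let $\mu$ and $m$ be integers with*

$$\mu\ge\max\{\rho+1,\ C_0\epsilon^{-4}\ln(2n/\epsilon)\},\qquad m\ge(1+\epsilon)\mu .$$

*Then the sum $\sum_ig_i\otimes W_i$ is direct for almost all $g_1,\dots,g_l\in\mathbb R^m$.*

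*Proof.* **Step 1: Reduction to a balanced family.** We use induction on $\dim W$, the case $W=0$ being trivial.

Suppose a proper subspace $F$ attains the maximum density. For $F'\supset F$, we have $(W_i+F)\cap F'=(W_i\cap F')+F$. It follows that the images of the $W_i$ in $W/F$ again have all densities at most $\rho$. Directness in $W/F$ and directness for the spaces $W_i\cap F$ together imply directness in $W$. The induction hypothesis settles this case.

Otherwise, choose a balanced metric. The number $(\mu-\rho_W)\dim W$ is an integer and is at least $\dim W$. Add to the family the lines of a unit-norm tight frame with that many vectors, for example a harmonic frame. It suffices to treat the enlarged family, for which $\sum_iP_i=\mu I$.

Let the $g_i$ be independent standard Gaussian vectors, and define

$$T:\bigoplus_iW_i\to\mathbb C^m\otimes W,\qquad (w_i)\mapsto\sum_ig_i\otimes w_i .$$

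Then $\mathbb E\,T^*T=mI$ and $\mathbb E\,TT^*=\mu I$. The minors of $T$ are polynomials in the $g_i$. Hence $T$ is either almost surely injective or never injective. Suppose it is never injective.

**Step 2: Polynomials.** Consider the word $T^*T\cdots T^*T$ of length $2q$. Choose a set of disjoint adjacent pairs of letters. Replace each chosen $T^*T$ by $-m$ and each chosen $TT^*$ by $-\mu$. The sum over all choices is a polynomial $Q_q(T^*T)$.

The same construction for the word $TT^*\cdots T$ of length $2q+1$ gives $T\,V_q(T^*T)$ for a polynomial $V_q$. Separating according to whether the first letter is in a chosen pair gives

$$V_q=Q_q-\mu V_{q-1},\qquad Q_{q+1}=\lambda V_q-mQ_q .$$

Therefore $Q_0=1$, $Q_1=\lambda-m$, and

$$Q_{q+1}=(\lambda-m-\mu)Q_q-m\mu\,Q_{q-1}. \tag{11}$$

In particular, $Q_q(0)=(-m)^q$. Since $T$ always has a kernel,

$$m^{2q}\le\mathbb E\operatorname{tr}Q_q(T^*T)^2 . \tag{12}$$

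**Step 3: Comparison with $G$.** Wick's formula writes $\mathbb E\operatorname{tr}(T^*T)^{2q}$ as a sum over pairings of its $4q$ letters. Pairing two adjacent letters replaces them by their expected product, $mI$ or $\mu I$. By inclusion–exclusion, the right side of (12) is therefore the sum over the pairings that join no two adjacent letters within either half of the word.

Since $TT^*=\sum_ig_ig_i^T\otimes P_i$, a pairing contributes

$$m^a\sum\operatorname{tr}\big(P_{i_1}\cdots P_{i_{2q}}\big). \tag{13}$$

Here the sum runs over index sequences that are constant on the blocks of a partition of $[2q]$. The exponent $a$ and the partition depend only on the pairing. Let $b$ be the number of blocks.

We claim that $\|\sum P_{i_1}\cdots P_{i_{2q}}\|\le\mu^b$. At a singleton block, the summation gives $\mu I$. To each other block, attach a separate auxiliary tensor factor with matrix units $E_{ii'}$. At its first, intermediate and last positions, place respectively

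$$\sum_iE_{1i}\otimes P_i,\qquad\sum_iE_{ii}\otimes P_i,\qquad\sum_iE_{i1}\otimes P_i .$$

These operators have norms at most $\sqrt\mu$, $1$ and $\sqrt\mu$. The ordered product over all positions is the required sum, tensored with copies of $E_{11}$. This proves the claim.

Thus (13) has modulus at most $n\,m^a\mu^b$. For the matrix $G$, which corresponds to $\mu$ copies of a one-dimensional space, the same pairing contributes exactly $m^a\mu^b$. Hence

$$m^{2q}\le n\,\mathbb E\operatorname{tr}Q_q(G^TG)^2 . \tag{14}$$

**Step 4: The estimate.** Let $U_q$ be the Chebyshev polynomials of the second kind. By (11),

$$Q_q(\lambda)=(m\mu)^{q/2}\Big(U_q(y)+\sqrt{\mu/m}\;U_{q-1}(y)\Big),\qquad y=\frac{\lambda-m-\mu}{2\sqrt{m\mu}} .$$

Put $\tau=\xi/\sqrt\mu$. At each eigenvalue of $G^TG$,

$$|y|\le1+2\tau+\tau^2/2\le\cosh(2\sqrt\tau+\tau).$$

Also, $|U_q(y)|\le(q+1)e^{qx}$ whenever $|y|\le\cosh x$ and $x\ge0$. Treating $\tau\le(\epsilon/24)^2$ and $\tau>(\epsilon/24)^2$ separately gives

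$$2\sqrt\tau+\tau\le\epsilon/8+C_1\tau^2/\epsilon^3$$

for an absolute constant $C_1\ge1$. Choose $q=\lfloor\epsilon^3\mu/(8C_1)\rfloor$. Then each of the $\mu$ eigenvalues satisfies

$$Q_q(\lambda)^2\le4(q+1)^2(m\mu)^q\,e^{q\epsilon/4+\xi^2/4}.$$

Insert this in (14), and use $m/\mu\ge e^{\epsilon/2}$ and $q+1\le\mu$. We obtain $e^{q\epsilon/4}\le12n\mu^3$.

For large $C_0$, however,

$$q\epsilon/4\ge\epsilon^4\mu/(64C_1)>\ln(12n\mu^3).$$

This contradiction proves the lemma. ∎

We now prove Theorem 3. By the equality condition in (4), $\dim\mathcal T=p$ exactly when $\sum_id_i\otimes W_i$ is direct. Passing from real to complex scalars does not change this rank condition.

If $m<\rho$, take $F$ of density $\rho$. The spaces $d_i\otimes(W_i\cap F)$ lie in $\mathbb C^m\otimes F$, and their dimensions sum to more than $m\dim F$. The sum is not direct, and Proposition 1 applies.

For sufficiency, let $\mu$ be the least integer allowed in Lemma 4. For large $C$, the hypothesis gives $m-1\ge(1+\epsilon)\mu$. So the sum is direct for some dictionary with $m-1$ rows. This is witnessed by a nonzero minor of the Jacobian, which is an integer polynomial in the entries of the two factors. By genericity, the sum is also direct for the dictionary formed by the first $m-1$ rows of $D$.

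Let $z\in\mathcal Z_\emptyset$. Then

$$u_m\otimes z-\sum_id_i\otimes b_i\in\mathbb R^m\otimes\mathcal R$$

for some $b_i\in\mathbb R^{\Omega_i}$. By directness, the first $m-1$ rows of this relation force every $b_i$ into $\mathcal R$. The last row then gives $z\in\mathcal R$. Hence $\mathcal Z_\emptyset=\mathcal R$.

Proposition 3 and Lemma 1 now give unique recovery. When (H) is strict, the argument in the proof of Theorem 2 gives the final assertion. ∎
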